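# REGULARITY, OPTIMAL RECOVERY AND MONTE CARLO TESTING OF PSEUDOMONOTONE DIRECTION FIELDS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudomonotonicity of an operator $\mathcal G$, like the associated variational inequality, depends only on the zeros and the direction $\mathcal G/\|\mathcal G\|$. We study this direction for an arbitrary pseudomonotone operator on a convex body in $\mathbb R^d$, $d\ge2$, without any continuity assumption. Its mean oscillation at scale $t$ is $O(\sqrt t)$, uniformly over all such operators. It can be recovered from $n$ uniform random evaluations with expected $L^1$ error $O(n^{-1/(d+1)})$, and the class of all such directions has $L^1$ metric entropy of order $\epsilon^{-(d+1)}$. These three exponents are optimal. We also prove that the Monte Carlo pair test for pseudomonotonicity is uniformly sound: if a measurable operator fails it sufficiently rarely, its direction is $L^1$-close to that of a continuous pseudomonotone operator. The threshold in this last result is not explicit. All constants depend only on the convex body, and the threshold also on the desired accuracy.

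*2020 Mathematics Subject Classification:* 47H05, 47J20, 41A46, 65C05, 90C33.

*Keywords:* Pseudomonotone operator, variational inequality, Monte Carlo test, fractional regularity, metric entropy.

## 1. Introduction

Let $\mathbb K\subset\mathbb R^d$ be closed and convex. The *variational inequality problem* for an operator $\mathcal G:\mathbb K\to\mathbb R^d$ reads:

$$\text{Find }u^*\in\mathbb K\text{ with }\langle\mathcal G(u^*),v-u^*\rangle\ge0\quad\text{for every }v\in\mathbb K.\tag{VIP}$$

The operator is *pseudomonotone*, in the sense of Karamardian [13], if

$$\langle\mathcal G(u),v-u\rangle\ge0\ \Longrightarrow\ \langle\mathcal G(v),v-u\rangle\ge0,\qquad u,v\in\mathbb K.\tag{1.1}$$

Convergence theorems for projection methods commonly assume (1.1) and Lipschitz continuity. The viscosity method of Muangchoo [15] does not require the Lipschitz constant to be known, but (1.1) still has to be checked. That paper points out how hard this is and, following Hu and Wang [11], uses a random test.

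**Algorithm 1.1.** (Pair test)

(i) *Draw many independent pairs $(u,v)$ uniformly from $\mathbb K\times\mathbb K$.*

(ii) *Accept $\mathcal G$ if (1.1) holds for all these pairs. Otherwise, reject it.*

Acceptance does not prove (1.1). Indeed, the operator accepted in [15, Example 4.3] is not pseudomonotone: it vanishes at $u=(1,1,1,1)$ and equals $-480u$ at $v=5u$. It is therefore natural to ask what the test does certify, and how many evaluations determine a pseudomonotone operator when no Lipschitz bound is available. Both questions depend on how much regularity (1.1) forces by itself.

For monotone operators the regularity theory is classical. In the interior of their domains they are differentiable almost everywhere (Mignot [14]), continuous outside countably many Lipschitz hypersurfaces (Zajíček [18]), and locally of bounded variation (Alberti and Ambrosio [1]). In contrast, (1.1) and (VIP) are unchanged when $\mathcal G$ is multiplied by any positive function, so only the direction of $\mathcal G$ can be regular. Qualitative results on directions of quasimonotone maps were given by Aussel and García [2]. In the related setting of revealed preference, Beigman and Vohra [3] obtained learning guarantees under a Lipschitz condition. We know of no earlier uniform modulus, entropy bound or recovery rate under (1.1) alone.

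Motivated by [11, 15], we prove the following results for a convex body $\mathbb K\subset\mathbb R^d$, $d\ge2$. Distances between directions are measured in $L^1$.

1. The direction of every pseudomonotone operator has half a derivative in the mean, with a bound independent of the operator (Theorem 3.2). The exponent is optimal, and the direction need not have bounded variation.
2. It can be recovered from $n$ uniform samples with expected error $O(n^{-1/(d+1)})$ (Theorem 3.4). No adaptive randomized method has a better worst-case order.
3. The class of these directions has metric entropy of exact order $\epsilon^{-(d+1)}$ (Theorem 3.5). This is the order for a ball of Lipschitz functions of $d+1$ variables.
4. With a number of pairs depending only on $\epsilon$ and $\mathbb K$, Algorithm 1.1 is likely to reject any measurable operator whose direction is $\epsilon$-far from this class (Theorem 3.6). A different test needs only $O(\epsilon^{-(d+1)})$ evaluations (Corollary 3.7).

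The fourth result is less complete than the others. We show that Algorithm 1.1 needs at least order $\epsilon^{-(d+1)}$ pairs, but we have no explicit upper bound for it. The bound for the other test counts evaluations, not running time.

The proofs use the fact that $\operatorname{sgn}\langle\mathcal G,\xi\rangle$ is nondecreasing along lines of direction $\xi$. Such sign functions appear in kinetic formulations for unit vector fields [4, 12], which yield Besov estimates in the plane [5, 8]. The exponent $1/2$ is familiar from velocity averaging [6], and our proof of Theorem 3.2(ii) is a finite-difference relative of the interaction estimate in [10].

Section 2 collects notation and basic lemmas. Section 3 contains the recovery algorithm and the main theorems. Section 4 gives the examples that establish optimality.

## 2. Preliminaries

Throughout, we impose the following condition.

**(B)** The set $\mathbb K\subset\mathbb R^d$, $d\ge2$, is compact and convex and has nonempty interior.

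Let $m$ be the uniform probability measure on $\mathbb K$, and let $\|\cdot\|_s$ be the norm of $L^s(m)$. The unit sphere is $\mathbb S$, and $e_1,\dots,e_d$ is the standard basis. Unless otherwise indicated, positive constants $c,C,C_0,\dots$ depend only on $\mathbb K$, and hence on $d$.

The *direction* of $\mathcal G$ is $N_{\mathcal G}=\mathcal G/\|\mathcal G\|$, with the convention $N_{\mathcal G}=e_1$ at zeros of $\mathcal G$. Let $\mathcal P$ be the class of directions of pseudomonotone operators on $\mathbb K$.

Two elements $(u,p),(v,q)$ of $\mathbb R^d\times\mathbb S$ *conflict* if

$$\langle p,v-u\rangle>0\quad\text{and}\quad\langle q,u-v\rangle>0.$$

This is an open condition, so the closure of a conflict-free set is conflict-free. Let $\mathcal Q$ be the class of maps $N:\mathbb K\to\mathbb S$ with conflict-free graph, that is, the quasimonotone unit vector fields. For measurable $P,N:\mathbb K\to\mathbb S$, put

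$$\delta(P,N)=(m\otimes m)\{(u,v):(u,P(u))\text{ and }(v,N(v))\text{ conflict}\}.$$

The letter $\xi$ denotes a uniform random point of the closed unit ball $\mathbb B$. For $p,q\in\mathbb S$ and $t>0$,

$$\Pr\{\langle p,\xi\rangle<0<\langle q,\xi\rangle\}=\frac{\angle(p,q)}{2\pi}\ge\frac{\|p-q\|}{2\pi},\qquad\Pr\{|\langle p,\xi\rangle|\le t\}\le C_0t,\tag{2.1}$$

where we take $C_0\ge1$. Integration along lines parallel to $a\in\mathbb R^d$ gives

$$m\{u:u+a\notin\mathbb K\}\le C\|a\|.\tag{2.2}$$

**Lemma 2.1.** ([7]) *Let $D\subset\mathbb R^d$ be nonempty, compact and convex. Let $A:D\rightrightarrows\mathbb R^d$ be upper semicontinuous with nonempty compact convex values. Then there are $u\in D$ and $a\in A(u)$ such that $\langle a,v-u\rangle\ge0$ for all $v\in D$.*

**Lemma 2.2.** (Varshamov–Gilbert; see [17]) *For $k\ge8$, there are at least $2^{k/8}$ words in $\{0,1\}^k$, any two of which differ in at least $k/8$ places.*

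The last part of the next lemma adapts the cone argument of [18].

**Lemma 2.3.**

(i) *$\mathcal P\subset\mathcal Q$.*

(ii) *Every $N\in\mathcal Q$ extends to a map $\mathbb R^d\to\mathbb S$ with conflict-free graph.*

(iii) *If $T\subset\mathbb R^d\times\mathbb S$ is conflict-free, then the points $u$ whose fibre $T(u)$ has more than one element lie on countably many Lipschitz hypersurfaces. In particular, the extension in* (ii) *is continuous almost everywhere.*

*Proof.* (i) By (1.1), there is no conflict between points at which $\mathcal G\ne0$. If $\mathcal G(u)=0\ne\mathcal G(v)$, then $\langle\mathcal G(v),u-v\rangle\le0$. Two zeros have the same direction and cannot conflict.

(ii) For $u\notin\mathbb K$, let $N(u)$ be the direction of $u-P_{\mathbb K}u$, where $P_{\mathbb K}$ is the metric projection. Then $\langle N(u),v-u\rangle<0$ for $v\in\mathbb K$. Two exterior points do not conflict because $I-P_{\mathbb K}$ is monotone.

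(iii) For $e$ in a countable dense subset of $\mathbb S$ and $j\in\mathbb N$, let $E(e,j)$ consist of the points $u$ for which some $p,q\in T(u)$ satisfy

$$\langle p,e\rangle>1/j,\qquad\langle q,e\rangle<-1/j.$$

If $T(u)$ contains $p\ne q$, taking $e$ close to $(p-q)/\|p-q\|$ shows that $u$ belongs to one of these sets. For distinct $u,v\in E(e,j)$, the vector $(v-u)/\|v-u\|$ has distance at least $1/j$ from both $e$ and $-e$, since otherwise there is a conflict. Hence $E(e,j)$ lies in a Lipschitz graph over $e^\perp$.

Apply this to the closure of the graph of $N$. Since $\mathbb S$ is compact, $N$ is continuous wherever the fibre of this closure is a singleton. □

From now on, members of $\mathcal Q$ are extended in this way. They are Lebesgue measurable by (iii).

**Lemma 2.4.** *For $N\in\mathcal Q$ and $a,h\in\mathbb R^d$,*

$$m\{u:\langle N(u+h),a\rangle\,\langle N(u+h+a),a\rangle<0\}\le C\|a\|.$$

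*Proof.* On this set the first factor is negative and the second is positive, since the opposite signs form a conflict. If $u$ and $u+ta$ both belonged to the set with $t>1$, there would be a conflict between the points $u+h+a$ and $u+h+ta$. Thus each line parallel to $a$ meets the set in length at most $\|a\|$. Apply Fubini's theorem. □

## 3. Regularity and sampling of pseudomonotone operators

The following method recovers a field $N:\mathbb K\to\mathbb S$ by discarding the directions that conflict with a random sample. It allows errors in the sampled values.

**Algorithm A:** (Recovery of the direction field)

**Step 0:** Choose $r\in(0,1]$ and an integer $n\ge r^{-(d+1)}$.

**Step 1:** Draw $v_1,\dots,v_n$ independently from $m$. Record vectors $q_i$ with $\|q_i-N(v_i)\|\le r$.

**Step 2:** For $u\in\mathbb K$, set

$$F(u)=\{p\in\mathbb S:\langle p,v_i-u\rangle\le0\text{ whenever }\langle q_i,u-v_i\rangle>r\|u-v_i\|\}.$$

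**Step 3:** Let $\widehat N(u)$ be the lexicographically first point of $F(u)$, or $e_1$ if $F(u)$ is empty.

The rule in Step 3 only fixes a Borel selection. Our error bound holds for every point of $F(u)$, and such a point can be found by linear programming.

For $N\in\mathcal Q$, $u\in\mathbb K$ and $0<r\le1$, define

$$W_r(u)=\{\xi\in\mathbb B:u+r\xi\in\mathbb K,\ \langle N(u+r\xi),\xi\rangle<-2r\},$$

$$b_r(u)=\Pr\{\langle N(u),\xi\rangle<0,\ \xi\notin W_r(u)\}.$$

Thus $b_r(u)$ measures the descent directions at $u$ that are no longer descent directions, with a margin, after the step $r\xi$.

**Lemma 3.1.** *We have $\int b_r\,dm\le Cr$. Moreover, for every $u\in\mathbb K$ and $p\in\mathbb S$,*

$$\|p-N(u)\|\le2\pi\big(b_r(u)+\Pr\{\xi\in W_r(u),\ \langle p,\xi\rangle>0\}\big).\tag{3.1}$$

*Proof.* Draw $u$ from $m$, independently of $\xi$. If $\langle N(u),\xi\rangle<0$ and $\xi\notin W_r(u)$, then one of the following occurs:

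- $u+r\xi\notin\mathbb K$;
- $\langle N(u),\xi\rangle<0<\langle N(u+r\xi),\xi\rangle$;
- $u+r\xi\in\mathbb K$ and $|\langle N(u+r\xi),\xi\rangle|\le2r$.

The first two events have probability at most $Cr$, by (2.2) and Lemma 2.4. For the third, substitute $v=u+r\xi$ at fixed $\xi$, and then integrate over $\xi$ at fixed $v$. By (2.1), its probability is at most $2C_0r$.

To obtain (3.1), split the event $\langle N(u),\xi\rangle<0<\langle p,\xi\rangle$ according to whether $\xi\in W_r(u)$, and use (2.1). □

Write $\Delta_hN(u)=N(u+h)-N(u)$.

**Theorem 3.2.** *Assume* (B), *and let $N\in\mathcal Q$. In particular, $N$ may be the direction of any pseudomonotone operator on $\mathbb K$.*

(i) *For $0<t\le1$,*

$$\int\sup_{\|v-u\|<t}\|N(v)-N(u)\|\,dm(u)\le C\sqrt t.$$

(ii) *For $h\in\mathbb R^d$ and $0<\theta\le2$,*

$$m\{u:\|\Delta_hN(u)\|>\theta\}\le C\,\frac{\|h\|}{\theta^2}.$$

(iii) *For $\|h\|\le1$ and $1\le s<\infty$, $s\ne2$,*

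$$\|\Delta_hN\|_s\le C(s)\,\|h\|^{\min\{1/2,\,1/s\}}.$$

*For $s=2$, this holds with an additional factor $\sqrt{\log(2/\|h\|)}$.*

*Proof.* (i) The integrand is lower semicontinuous at continuity points of $N$, and is therefore measurable. Put $r=\sqrt t$. Let $\|v-u\|<r^2$, $\xi\in W_r(u)$ and $w=u+r\xi$. Then

$$\langle N(w),v-w\rangle>-r^2+2r^2>0.$$

Absence of conflicts gives $\langle N(v),w-v\rangle\le0$, so $\langle N(v),\xi\rangle\le r$. Taking $p=N(v)$ in (3.1), we obtain

$$\|N(v)-N(u)\|\le2\pi\big(b_r(u)+C_0r\big).$$

The right side does not depend on $v$, and Lemma 3.1 bounds its integral by $Cr$.

(ii) Let $h\ne0$ and put

$$\alpha=\frac{\theta}{4\pi C_0},\qquad r=\frac{\|h\|}{\alpha},\qquad a=\frac hr.$$

Then $\|a\|=\alpha\le1$. Draw $u$ from $m$, independently of $\xi$, and let

$$w=u+r(\xi+a)=(u+h)+r\xi.$$

Consider the four signs

$$\begin{aligned}s_1&=\operatorname{sgn}\langle N(u),\xi+a\rangle,&\qquad s_2&=\operatorname{sgn}\langle N(u+h),\xi\rangle,\\ t_1&=\operatorname{sgn}\langle N(w),\xi+a\rangle,& t_2&=\operatorname{sgn}\langle N(w),\xi\rangle.\end{aligned}$$

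They are nonzero almost surely, by Fubini's theorem and the substitution $u\mapsto w$. Lemma 2.4 gives $\Pr\{s_i\ne t_i\}\le Cr$ for $i=1,2$.

For $p\in\mathbb S$, define

$$\psi(p)=\Pr\{\operatorname{sgn}\langle p,\xi+a\rangle\ne\operatorname{sgn}\langle p,\xi\rangle\}=\big|\Pr\{\langle p,\xi+a\rangle>0\}-\tfrac12\big|.$$

The equality holds because the two half-spaces are nested. By (2.1), $\psi(p)\le C_0\alpha=\theta/(4\pi)$. The substitution $u\mapsto w$ and (2.2) yield

$$\Pr\{s_1\ne s_2\}\le\Pr\{t_1\ne t_2\}+Cr\le\int\psi(N(w))\,dm(w)+Cr.\tag{3.2}$$

Now fix $u$, and put $A(u)=\Pr_\xi\{s_1>s_2\}$ and $B(u)=\Pr_\xi\{s_1<s_2\}$. Since $\Pr_\xi\{s_2=1\}=1/2$, we have $|A(u)-B(u)|=\psi(N(u))$. Therefore

$$\Pr\{s_1\ne s_2\}=\int\psi(N(u))\,dm(u)+2\int\min\{A,B\}\,dm.$$

The terms containing $\psi$ cancel in (3.2), leaving

$$\int\min\{A,B\}\,dm\le Cr.\tag{3.3}$$

At fixed $u$, replacing $\xi+a$ by $\xi$ changes $s_1$ with probability at most $\theta/(4\pi)$. Hence (2.1) gives

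$$\min\{A(u),B(u)\}\ge\frac{\|\Delta_hN(u)\|}{2\pi}-\frac{\theta}{4\pi}.$$

On the set in (ii), this exceeds $\theta/(4\pi)$. By (3.3), that set has measure at most $Cr/\theta\le C\|h\|/\theta^2$.

(iii) By (ii),

$$\|\Delta_hN\|_s^s\le\int_0^2s\theta^{s-1}\min\{1,C\|h\|\theta^{-2}\}\,d\theta.$$

Split the integral at $\theta=\|h\|^{1/2}$. □

We do not claim that the logarithm for $s=2$ is necessary. The next theorem shows that a field which rarely conflicts with a pseudomonotone direction must be close to it.

**Theorem 3.3.** *Assume* (B). *For $N\in\mathcal Q$ and every measurable $P:\mathbb K\to\mathbb S$,*

$$\|P-N\|_1\le C\,\delta(P,N)^{1/(d+1)}.$$

*Proof.* If $\xi\in W_r(u)$ and $\langle P(u),\xi\rangle>0$, then $(u,P(u))$ conflicts with $(v,N(v))$, where $v=u+r\xi\in\mathbb K$. Integrating (3.1) with $p=P(u)$ gives

$$\|P-N\|_1\le Cr+Cr^{-d}\delta(P,N).$$

Take $r=\delta(P,N)^{1/(d+1)}$, or let $r\to0$ if $\delta(P,N)=0$. □

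**Theorem 3.4.** *Assume* (B), *and apply Algorithm A to $N\in\mathcal Q$. Then $N(u)\in F(u)$ for every $u\in\mathbb K$. There is a function $R$, depending on $N$, $r$ and the sample points but not on the recording errors, such that*

$$\max_{p\in F(u)}\|p-N(u)\|\le R(u),\qquad\mathrm E\int R\,dm\le C_1r.$$

*In particular, the choice $r=n^{-1/(d+1)}$ gives*

$$\mathrm E\|\widehat N-N\|_1\le C_1n^{-1/(d+1)}.$$

*Proof.* If an index $i$ contributes a constraint in Step 2, then $\langle N(v_i),u-v_i\rangle>0$. Thus $\langle N(u),v_i-u\rangle\le0$, which proves $N(u)\in F(u)$.

Every sample point in $u+rW_r(u)$ contributes a constraint, because it satisfies

$$\langle q_i,u-v_i\rangle>2r^2-r\|u-v_i\|\ge r\|u-v_i\|.$$

We may therefore take

$$R(u)=\max\{\|p-N(u)\|:p\in\mathbb S,\ \langle p,v_i-u\rangle\le0\text{ whenever }v_i\in u+rW_r(u)\}.$$

This is a semialgebraic function of $u$, $N(u)$ and the pairs $(v_i,N(v_i))$, so it is jointly measurable.

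Fix $u$ and $0<\theta\le2$, and choose orthonormal coordinates with $N(u)=e_d$. For $j<d$, consider the boxes

$$S_j^\pm=\Big\{\xi:\tfrac12<\pm\xi_j<\tfrac34,\quad|\xi_k|<\tfrac1{4d}\ (k\ne j,d),\quad-\tfrac{\theta}{8d}<\xi_d<0\Big\}.$$

They lie in $\mathbb B\cap\{\xi_d<0\}$, and each has probability $c_1\theta$.

We claim that for each $p\in\mathbb S$ with $\|p-e_d\|>\theta$, the function $\langle p,\cdot\rangle$ is positive on one of these boxes. Let $\lambda=\max_{j<d}|p_j|$. On the box with the corresponding index and sign,

$$\langle p,\xi\rangle\ge\lambda/4+p_d\xi_d.$$

If $p_d<0$, this is positive. If $p_d\ge0$, then

$$d\lambda^2\ge1-p_d^2\ge1-p_d>\theta^2/2.$$

Thus $\lambda>\theta/(2d)$, and the expression is again positive. This proves the claim.

Consequently, $R(u)>\theta$ implies that one of the sets $u+r(S_j^\pm\cap W_r(u))$ contains no sample point. If $\theta\ge2b_r(u)/c_1$, each of these subsets of $\mathbb K$ has measure at least $cr^d\theta$. For such $\theta$,

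$$\Pr\{R(u)>\theta\}\le2d\exp(-cnr^d\theta)\le2d\exp(-c\theta/r).$$

Integration in $\theta$ gives $\mathrm ER(u)\le C(b_r(u)+r)$. Lemma 3.1 finishes the proof. □

We take $C_1\ge1$. For a class $\mathcal C$, let $H(\epsilon,\mathcal C)$ be the logarithm of the least number of $L^1(m)$ balls of radius $\epsilon$ that cover it.

**Theorem 3.5.** *Assume* (B). *For all sufficiently small $\epsilon>0$,*

$$c\,\epsilon^{-(d+1)}\le H(\epsilon,\mathcal P)\le H(\epsilon,\mathcal Q)\le C\,\epsilon^{-(d+1)}.$$

*Proof.* The lower bound is proved in Example 4.1. For the upper bound, we encode a field by running Algorithm A at successive scales, using each scale to predict the data at the next.

Put $r_k=2^{-k}$ and $n_k=2^{k(d+1)}$. Let $J$ be the least integer with $8C_1r_J<\epsilon$. Draw independent points $v_{k,i}$ from $m$, for $0\le k\le J$ and $1\le i\le n_k$. Let $[p]_k$ be a nearest point to $p$ in $(r_k/d)\mathbb Z^d$, with a fixed rule for ties.

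Given $N\in\mathcal Q$, run Algorithm A at level $k$ with the data $q_{k,i}=[N(v_{k,i})]_k$. Denote its output by $\widehat N_k$ and the error bound of Theorem 3.4 by $R_k$. Set $\widehat N_{-1}=e_1$ and $R_{-1}=2$. The *code* of $N$ is the list of integer vectors

$$z_{k,i}=\frac d{r_k}\Big(q_{k,i}-[\widehat N_{k-1}(v_{k,i})]_k\Big).$$

For fixed sample points, the code determines all the data and all the fields $\widehat N_k$, by induction on $k$.

We have $\|z_{k,i}\|\le C(1+R_{k-1}(v_{k,i})/r_k)$. Since $v_{k,i}$ is independent of the preceding level, Theorem 3.4 gives $\mathrm E\|z_{k,i}\|\le C$. The code is thus a vector $z\in\mathbb Z^D$ with

$$D=d\sum_{k\le J}n_k\le C\epsilon^{-(d+1)},\qquad\mathrm E\sum_{l=1}^D|z_l|\le C_2D.$$

By Markov's inequality, with probability at least $1/2$,

$$\sum_l|z_l|\le4C_2D\quad\text{and}\quad\|\widehat N_J-N\|_1\le4C_1r_J.\tag{3.4}$$

Take any finite family in $\mathcal Q$ with mutual distances greater than $\epsilon$. Some realization of the sample points satisfies (3.4) for at least half of its members. These members have distinct codes, since equal codes would put them within distance $8C_1r_J<\epsilon$. The number of codes allowed by (3.4) is at most

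$$e^{4C_2D}\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^D\le e^{CD}.$$

The family therefore has at most $2e^{CD}$ members. A maximal such family is an $\epsilon$-net of $\mathcal Q$. □

We return to Algorithm 1.1. For measurable $\mathcal G$, let $\operatorname{fail}(\mathcal G)$ be the probability that a uniform pair violates (1.1). We call $\mathcal G$ *$\epsilon$-far* if $\|N_{\mathcal G}-N\|_1\ge\epsilon$ for every $N\in\mathcal P$.

**Theorem 3.6.** *Assume* (B). *For every $\epsilon>0$ there is $\eta=\eta(\epsilon,\mathbb K)>0$ with the following property. If $\mathcal G:\mathbb K\to\mathbb R^d$ is measurable and $\operatorname{fail}(\mathcal G)\le\eta$, then there is a continuous pseudomonotone operator $\mathcal H$ on $\mathbb K$ such that*

$$\|N_{\mathcal G}-N_{\mathcal H}\|_1<\epsilon.$$

*Consequently, Algorithm 1.1 with $\lceil2/\eta\rceil$ pairs rejects every $\epsilon$-far operator with probability greater than $4/5$.*

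*Proof.* The cases considered in Lemma 2.3(i) show that $\delta(N_{\mathcal G},N_{\mathcal G})\le2\operatorname{fail}(\mathcal G)$. If the first assertion is false, there are unit fields $P_k$ with $\delta(P_k,P_k)\to0$, each at distance at least $\epsilon$ from all directions of continuous pseudomonotone operators. We obtain a contradiction in two parts.

**Part 1: A subsequence converges in $L^1$.** Let $\nu_k$ be the image of $m$ under $u\mapsto(u,P_k(u))$. Along a subsequence, $\nu_k$ converges weakly to a probability measure $\nu$ on $\mathbb K\times\mathbb S$ with first marginal $m$. The set of conflicting pairs is open, so it has $(\nu\otimes\nu)$-measure zero. Hence $T=\operatorname{supp}\nu$ is compact and conflict-free, and it projects onto $\mathbb K$.

By Lemma 2.3(iii), $T(u)$ is a singleton $\{N(u)\}$ almost everywhere. The function

$$(u,p)\mapsto\max_{q\in T(u)}\|p-q\|$$

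is bounded and upper semicontinuous, and it vanishes $\nu$-almost everywhere. Its integrals against $\nu_k$ therefore tend to zero. Thus $\|P_k-N\|_1\to0$.

**Part 2: The limit can be approximated.** We use an operator version of the enlargement of sublevel sets by balls; see [16] for functions. Put $A(u)=\operatorname{conv}T(u)$ and

$$\Omega=\{z\in\mathbb K:\langle q,v-z\rangle\ge0\text{ for all }(v,q)\in T\}.$$

The set $\Omega$ is compact and convex. An interior point $v$ would force $q=0$ for $q\in T(v)$, so $m(\Omega)=0$.

We first show that

$$z\in\mathbb K,\quad a\in A(z),\quad\langle a,v-z\rangle\ge0\ \ \forall v\in\mathbb K\quad\Longrightarrow\quad z\in\Omega.\tag{3.5}$$

Write $a=\sum_i\lambda_ip_i$, with $\lambda_i>0$ and $p_i\in T(z)$. If $v\in\mathbb K$ lies outside $z+p_1^\perp$, then $\langle p_i,v-z\rangle>0$ for some $i$. Hence $\langle q,v-z\rangle\ge0$ for all $q\in T(v)$. This inequality holds $\nu$-almost everywhere, and therefore throughout the support $T$. This proves (3.5). By Lemma 2.1, $\Omega$ is nonempty.

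Let $T^*$ be the closure of the set of $(u,p)\in\mathbb K\times\mathbb S$ for which $p$ is a positive multiple of $a+\zeta$, where $a\in A(u)$ and $\zeta$ belongs to the normal cone of $\mathbb K$ at $u$. For such a pair and $v\in\mathbb K$, the inequality $\langle p,v-u\rangle>0$ implies the same inequality for some element of $T(u)$. Thus $T^*$ is conflict-free. It contains $T$, and

$$\langle p,u-z\rangle\ge0\qquad\text{for }(u,p)\in T^*,\ z\in\Omega.\tag{3.6}$$

Fix $\tau>0$ and $w\in\mathbb K$ with $\operatorname{dist}(w,\Omega)>\tau$. Apply Lemma 2.1 to $A$ on $\mathbb K\cap(w+\tau\mathbb B)$. Since $w$ is interior to the ball, the sum rule for normal cones gives

$$a+\zeta+\lambda(u-w)=0,$$

with $a,\zeta$ as above, $\lambda\ge0$, and $\lambda=0$ unless $\|u-w\|=\tau$. If $\lambda=0$, then (3.5) gives $u\in\Omega$, which is impossible. Hence $w=u+\tau p$ for some $(u,p)\in T^*$.

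For two such representations, $w=u+\tau p$ and $w'=v+\tau q$, we have

$$\begin{aligned}\langle p,w'-w\rangle&=\langle p,v-u\rangle-\tfrac\tau2\|p-q\|^2,\\ \langle q,w'-w\rangle&=\langle q,v-u\rangle+\tfrac\tau2\|p-q\|^2.\end{aligned}$$

If $p\ne q$ and the first expression is nonnegative, absence of conflicts makes the second positive. Taking $w=w'$ shows that $p=p_\tau(w)$ is unique. It also follows that $p_\tau$ satisfies (1.1). It is continuous because $T^*$ is compact.

Define a continuous operator on $\mathbb K$ by

$$\mathcal H_\tau(w)=\begin{cases}(\operatorname{dist}(w,\Omega)-\tau)\,p_\tau(w),&\operatorname{dist}(w,\Omega)>\tau,\\0,&\text{otherwise}.\end{cases}$$

A zero has the form $w_0=z+\tau b$ with $z\in\Omega$ and $b\in\mathbb B$. For $w=u+\tau p$ as above, (3.6) gives

$$\langle p,w-w_0\rangle=\langle p,u-z\rangle+\tau(1-\langle p,b\rangle)\ge0.$$

Thus $\mathcal H_\tau$ is pseudomonotone.

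For almost every $w$, we have $w\notin\Omega$ and $T^*(w)=\{N(w)\}$. Since $(w-\tau p_\tau(w),p_\tau(w))\in T^*$, it follows that $p_\tau(w)\to N(w)$ as $\tau\to0$. Dominated convergence gives $\|N_{\mathcal H_\tau}-N\|_1\to0$. Together with Part 1, this is the required contradiction.

Finally, an $\epsilon$-far operator passes $\lceil2/\eta\rceil$ independent pairs with probability at most $e^{-2}<1/5$. □

The reduction from testing to learning of Goldreich, Goldwasser and Ron [9] gives an explicit number of evaluations for another test.

**Corollary 3.7.** *Assume* (B), *and let $0<\epsilon\le1$. There is a test using at most $C\epsilon^{-(d+1)}$ uniform random evaluations that accepts each pseudomonotone operator, and rejects each measurable $\epsilon$-far operator, with probability at least $4/5$.*

*Proof.* Run Algorithm A on $N_{\mathcal G}$ with $r=\epsilon/(100C_1)$ and $n=\lceil r^{-(d+1)}\rceil$. Reject if the distance from $\widehat N$ to $\mathcal P$ exceeds $\epsilon/10$. This decision needs no further evaluations.

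Otherwise, estimate $\|\widehat N-N_{\mathcal G}\|_1$ from $C\epsilon^{-2}$ fresh samples. By Chebyshev's inequality, the estimation error is at most $\epsilon/10$ with probability at least $9/10$. Accept exactly when the estimate is at most $\epsilon/5$.

For pseudomonotone $\mathcal G$, Theorem 3.4 gives $\|\widehat N-N_{\mathcal G}\|_1\le\epsilon/10$ with probability at least $9/10$. Thus the test accepts with probability at least $4/5$. Conversely, acceptance with an accurate estimate puts $N_{\mathcal G}$ within distance $2\epsilon/5$ of $\mathcal P$. □

## 4. Illustrations

The following examples prove that the exponents are optimal. We write $u=(u',u_d)\in\mathbb R^{d-1}\times\mathbb R$, and use that $a\mapsto(a,1)/\|(a,1)\|$ is bi-Lipschitz on bounded sets. The parameter $\epsilon>0$ is sufficiently small.

**Example 4.1.** (Entropy and recovery) Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ whose gradient and Hessian have norm at most $1/2$. For bits $\sigma_j\in\{0,1\}$, $j\in\mathbb Z^d$, put

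$$U(u',t)=t-\|u'\|^2+\epsilon^2\sum_j\sigma_j\,\varphi\big((u'/\epsilon,t/\epsilon^2)-j\big).$$

Then $U$ is concave in $u'$ and $1/2\le\partial_tU\le3/2$. The equation $U(u',f(u))=u_d$ defines a smooth function $f$. Set

$$\mathcal G_\sigma(u)=\big(-\nabla_{u'}U(u',f(u)),\,1\big).$$

This operator is smooth and has no zeros. To check (1.1), suppose that $\langle\mathcal G_\sigma(u),v-u\rangle\ge0$. Concavity gives $v_d\ge U(v',f(u))$, and hence $f(v)\ge f(u)$. Therefore

$$u_d\le U(u',f(v))\le v_d+\langle\nabla_{u'}U(v',f(v)),u'-v'\rangle,$$

which is the inequality $\langle\mathcal G_\sigma(v),v-u\rangle\ge0$.

Let $Z_j$ be the set of points for which

$$y=\big(u'/\epsilon,\ (u_d+\|u'\|^2)/\epsilon^2\big)-j\in(0,1)^d.$$

Each cell $Z_j$ has volume $\epsilon^{d+1}$, and those meeting $\mathbb K$ have diameter at most $C\epsilon$. Thus the number $k$ of cells contained in $\mathbb K$ is of order $\epsilon^{-(d+1)}$. Set all other bits equal to zero.

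Let $s(y)\in(0,1)$ solve $s+\varphi(y',s)=y_d$, and put $\chi(y)=(\nabla_{y'}\varphi)(y',s(y))$. This is a fixed nonzero smooth map with compact support in the cube. On $Z_j$,

$$\mathcal G_\sigma(u)=\big(2u'-\epsilon\sigma_j\chi(y),\,1\big),\tag{4.1}$$

and outside the cells $\mathcal G_\sigma(u)=(2u',1)$. Changing one of the $k$ bits therefore changes the direction only on its own cell, by at least $c\epsilon^{d+2}$ in $L^1$.

Lemma 2.2 now provides $2^{k/8}$ directions with mutual distances at least $c\epsilon$. After rescaling $\epsilon$ by a constant, this proves the lower bound in Theorem 3.5.

Next, consider any randomized method that evaluates the operator at $n$ adaptively chosen points and returns a measurable field. Take $\epsilon=cn^{-1/(d+1)}$ with $c$ so small that $k\ge2n$, and choose the $k$ bits independently and uniformly. Each evaluation involves at most one bit. Conditional on the method's randomness and all the answers, at least $k/2$ bits remain uniform. By the triangle inequality, each of their cells contributes at least $c\epsilon^{d+2}$ to the expected error.

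Hence, for some $\sigma$, the expected $L^1$ error is at least $cn^{-1/(d+1)}$. The order in Theorem 3.4 is optimal even among smooth operators without zeros.

**Example 4.2.** (Regularity) In Example 4.1, set all $k$ bits equal to one. Choose $y^0$ with $\chi(y^0)\ne0$, and $\tau>0$ such that $y^0+\tau e_d$ lies in the open cube outside the support of $\chi$. For $h=\tau\epsilon^2e_d$, formula (4.1) gives $\|\Delta_hN\|\ge c\epsilon$ on a fixed fraction of each of the $k$ cells. Hence

$$\|\Delta_hN\|_s\ge c\|h\|^{1/2},\qquad s\ge1.$$

On the other hand, take $\mathcal G(u)=(u_1-a)e_1$, where the hyperplane $u_1=a$ meets the interior of $\mathbb K$. For small $h$ parallel to $e_1$, its direction satisfies $\|\Delta_hN\|_s\ge c\|h\|^{1/s}$. Thus the exponents in Theorem 3.2(i) and (iii) cannot be increased.

A single operator can have this roughness along a sequence of scales. Choose disjoint open intervals $I_l$ of values taken by $u_d+\|u'\|^2$ in the interior of $\mathbb K$. On $I_l$, perturb $t-\|u'\|^2$ as in Example 4.1 at a scale $\epsilon_l\to0$, using only cells whose $t$-range lies in $I_l$. Concavity in $u'$ and strict increase in $t$ are preserved, so the resulting operator is pseudomonotone. It is continuous because the perturbations have size $O(\epsilon_l)$.

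For $h_l=\tau\epsilon_l^2e_d$, the cells inside $\mathbb K$ give $\|\Delta_{h_l}N\|_1\ge c_l\|h_l\|^{1/2}$, where $c_l>0$ does not depend on the sufficiently small scale $\epsilon_l$. Choose the scales so that $\|h_l\|^{1/l}\le c_l$. Then no estimate $\|\Delta_hN\|_1=O(\|h\|^\beta)$ with $\beta>1/2$ holds. In particular, this direction does not have bounded variation in the interior of $\mathbb K$.

**Example 4.3.** (The pair test) For a measurable function $g$ with $|g|\le1$, let

$$\mathcal G_g(u)=(2u',1)+\epsilon g(u)e_1.$$

Suppose that two such functions $g,\tilde g$ satisfy

$$\langle\mathcal G_g(u),v-u\rangle\ge0,\qquad\langle\mathcal G_{\tilde g}(v),u-v\rangle\ge0.$$

Adding these inequalities gives $\|v'-u'\|\le\epsilon$. Using them separately then gives

$$|v_d-u_d+2\langle u',v'-u'\rangle|\le\epsilon^2.$$

For fixed $u$, the point $v$ is thus confined to a set of volume at most $C\epsilon^{d+1}$. Consequently,

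$$\operatorname{fail}(\mathcal G_g)\le C\epsilon^{d+1},\qquad\delta(N_{\mathcal G_g},N_{\mathcal G_0})\le C\epsilon^{d+1}.\tag{4.2}$$

Take $g(u)=\sin(Lu_d)$ and $h=\pi e_d/L$. Translation by $h$ reverses the sign of $g$, so for large $L$,

$$\int_{\mathbb K\cap(\mathbb K-h)}\|\Delta_hN_{\mathcal G_g}\|\,dm\ge c\epsilon.$$

By Theorem 3.2, the same integral is at most $CL^{-1/2}$ for every member of $\mathcal Q$. For sufficiently large $L$, the triangle inequality shows that $\mathcal G_g$ is $c\epsilon$-far.

Since $\mathcal G_0$ is monotone, the second bound in (4.2) proves that the exponent in Theorem 3.3 is optimal. The first bound, after rescaling $\epsilon$, shows that Algorithm 1.1 needs at least $c\epsilon^{-(d+1)}$ pairs to reject every $\epsilon$-far operator with probability $4/5$. We leave open whether this order of pairs is also sufficient.
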